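# Admissibility without Optimal Strategies, and Assume-Admissible Synthesis for Mean-Payoff Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** For turn-based graph games with real payoffs, Brenguier, Pérez, Raskin and Sankur characterized admissible strategies by antagonistic and cooperative values, assuming that worst-case optimal strategies exist. First, we give a characterization that holds for all payoff functions. Second, we show that admissible strategies exist, and describe their outcomes, as soon as cooperative values are attained by outcomes. Finally, we treat assume-admissible synthesis for mean-payoff, which they left open. For any number of players, all using lim inf or all using lim sup, we decide in exponential time whether a player has an admissible strategy that secures at least a given payoff against all admissible strategies of the others.

## 1 Introduction

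In reactive synthesis, a component usually interacts with components that have goals of their own. A mild hypothesis on their behaviour is that they play *admissible* strategies, that is, strategies that are not weakly dominated. Berwanger [3] developed this notion for infinite games with Boolean objectives. Its complexity was studied in [6], and it underlies the *assume-admissible* synthesis rule of [5].

Brenguier, Pérez, Raskin and Sankur [4] extended the theory to real payoffs. Their main theorem characterizes admissible strategies, provided that a worst-case optimal strategy exists after every history. Their results on existence and on outcomes need cooperative optimality as well. They left assume-admissible synthesis open for mean-payoff, where the objectives that arise fall between known decidable classes and Velner's undecidability theorem [12].

Later work considers concurrent games [1] and chains of strategies [2]. Muvvala, Ho and Lahijanian [11] prove the criterion of [4] for quantitative reachability games, where optimal strategies exist. We know of no later work that removes the assumption or solves the mean-payoff problem.

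**Main contributions.**

1. We characterize admissible strategies for arbitrary payoff functions (Thm. 1). When worst-case optimal strategies exist, the criterion reduces to that of [4].
2. We prove that admissible strategies exist, and characterize their outcomes, assuming only that cooperative values are attained by outcomes (Thm. 4).
3. We show that assume-admissible synthesis for the specification "my payoff is at least $q$" is decidable in exponential time in mean-payoff games (Thm. 7). The number of players is arbitrary. Either all of them use lim inf, or all use lim sup.

The first two results refine arguments of [4]. Most of the paper is devoted to the third.

**Example.** At $s_1$, Player 1 either stops or moves to $s_2$. At $s_2$, Player 2 either returns to $s_1$ or ends the game, paying 1 to Player 1. Stopping at the $k$-th visit to $s_1$ pays $1-1/k$, and playing forever pays 0. The antagonistic value at $s_1$ is 1, and no strategy guarantees it.

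Stopping at visit $k$ is dominated by stopping at visit $k+1$. Never stopping is admissible, because Player 2 may pay 1 just after a competing strategy has stopped. The criterion of [4] rejects this strategy, which is neither worst-case optimal nor able to exceed the antagonistic value. Thms. 1 and 4 both apply to this game.

**Structure of the paper.** Sec. 2 fixes notation. Sec. 3 characterizes admissible strategies, and Sec. 4 treats existence and outcomes. Sec. 5 reduces mean-payoff synthesis to a zero-sum game, which is solved in the appendices.

## 2 Preliminaries

A *game* $\mathcal G$ has finitely many players and a finite graph $(V,E)$ without dead ends, with an initial vertex. Each player $i$ owns a set $V_i$ of vertices, and these sets partition $V$. *Outcomes* and *histories* are the infinite and finite paths from the initial vertex. Player $i$ maximizes a real function $\mathsf{payoff}_i$ of the outcome.

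A *strategy* of player $i$ picks a successor after each history ending in $V_i$. Strategies are pure and may use unbounded memory. Given a strategy $\sigma$ and a profile $\tau$ of the other players, $\mathrm{Out}_h(\sigma,\tau)$ is the outcome they produce after the history $h$.

**Dominance.** A strategy $\sigma'$ *dominates* $\sigma$ if, from the initial vertex, it pays at least as much as $\sigma$ against every $\tau$, and more against some $\tau$. A strategy is *admissible* if no strategy dominates it.

**Values.** We omit the index $i$ when it is clear. Let $\mathrm{aVal}(h,\sigma)$ and $\mathrm{cVal}(h,\sigma)$ be the infimum and the supremum of $\mathsf{payoff}(\mathrm{Out}_h(\sigma,\tau))$ over $\tau$. Let $\mathrm{aVal}(h)$ and $\mathrm{cVal}(h)$ be their suprema over $\sigma$. All values lie in $\mathbb R\cup\{\pm\infty\}$.

A strategy $\sigma$ is *worst-case optimal* at $h$ if $\mathrm{aVal}(h,\sigma)=\mathrm{aVal}(h)$. As in [4], $\mathrm{acVal}(h)$ is the supremum of $\mathrm{cVal}(h,\sigma)$ over these strategies. It is $-\infty$ if there are none.

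We say that $\sigma$ *enforces* $c$ at $h$ if $\mathrm{aVal}(h,\sigma)\ge c$. In that case $c$ is *enforceable* at $h$. A history $h$ is *closed* if $\mathrm{aVal}(h)=\mathrm{acVal}(h)$. After a closed history $h$, a worst-case optimal strategy pays exactly $\mathrm{aVal}(h)$ against every $\tau$.

## 3 Value-based Characterization in Arbitrary Games

Let $\star(h,\sigma)$ be the condition
$$\mathrm{cVal}(h,\sigma)>\mathrm{aVal}(h)\quad\text{or}\quad\big(\mathrm{cVal}(h,\sigma)=\mathrm{aVal}(h)\ \text{ and }\ \mathrm{aVal}(h,\sigma)\ge\mathrm{acVal}(h)\big).$$

**Theorem 1.** *For every game, player $i$ and strategy $\sigma$ of $i$, the following are equivalent:*

- *(a) $\sigma$ is admissible;*
- *(b) $\star(h,\sigma)$ holds for all histories $h$ compatible with $\sigma$;*
- *(c) $\star(h,\sigma)$ holds for all such histories that end in $V_i$.*

We use the condition in the following form.

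**Lemma 2.** *$\star(h,\sigma)$ holds if and only if*

- *(i) $\mathrm{cVal}(h,\sigma)$ is not enforceable at $h$, or*
- *(ii) $h$ is closed and $\sigma$ is worst-case optimal at $h$.*

*Proof.* Suppose that some strategy is worst-case optimal at $h$. Then the first disjunct of $\star$ is (i). Moreover $\mathrm{acVal}(h)\ge\mathrm{aVal}(h)\ge\mathrm{aVal}(h,\sigma)$, so the second disjunct is (ii).

Otherwise, $\mathrm{acVal}(h)=-\infty$, and the enforceable values are those strictly below $\mathrm{aVal}(h)$. Both $\star$ and (i) then say that $\mathrm{cVal}(h,\sigma)\ge\mathrm{aVal}(h)$, and (ii) is impossible. ∎

*Proof of Thm. 1.* (a)⇒(b). Suppose that (i) and (ii) fail at a compatible history $h$. Then $c=\mathrm{cVal}(h,\sigma)$ is enforceable, and hence finite.

If $\mathrm{aVal}(h,\sigma)<c$, let $\sigma'$ be any strategy that enforces $c$ at $h$. If $\mathrm{aVal}(h,\sigma)=c$, choose such a $\sigma'$ with $\mathrm{cVal}(h,\sigma')>c$. One exists, since otherwise $\mathrm{aVal}(h)=\mathrm{acVal}(h)=c$ and (ii) would hold.

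In both cases, after $h$, the strategy $\sigma'$ is never worse than $\sigma$ and is better against some $\tau$. We may take $\tau$ compatible with $h$. So $\sigma$ is dominated by the strategy that follows $\sigma$ and switches to $\sigma'$ at $h$.

(b)⇒(c) is immediate.

(c)⇒(a). Let $\sigma'$ be never worse than $\sigma$. Consider a history $h$ that is compatible with both and at which they choose different successors.

Suppose that $\mathrm{aVal}(h,\sigma')<\mathrm{cVal}(h,\sigma)$. Then some outcome of $\sigma'$ extending $h$ pays less than some outcome of $\sigma$ extending $h$. These outcomes part at a vertex of player $i$, so a single $\tau$ is compatible with both. This contradicts the choice of $\sigma'$.

Hence $\sigma'$ enforces $\mathrm{cVal}(h,\sigma)$. So (i) fails and (ii) holds. Both strategies are then worst-case optimal at the closed history $h$, and both pay exactly $\mathrm{aVal}(h)$ after it.

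Against any $\tau$, the outcomes of $\sigma$ and $\sigma'$ either coincide or part at such an $h$. Thus $\sigma'$ is never better than $\sigma$. ∎

**Remark 3.** The finiteness of $V$ was not used. The theorem also holds for expected payoffs on countable graphs with chance vertices, if payoffs are bounded and Borel and chance edges have positive probability. Only (c)⇒(a) changes. The histories at which $\sigma$ and $\sigma'$ part are pairwise incomparable. If some of them satisfy $\mathrm{aVal}(h,\sigma')<\mathrm{cVal}(h,\sigma)$, a single $\tau$ makes $\sigma'$ worse after all of these, and reaches one of them with positive probability. The remaining ones satisfy (ii), and contribute nothing to the difference of the expectations.

## 4 Existence and Outcomes of Admissible Strategies

In this section we assume the following for player $i$.

**(C)** Every history $h$ extends to an outcome of payoff $\mathrm{cVal}(h)$.

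This is the form of cooperative optimality used in the existence proof of [4]. The assumption as worded there asks only for a strategy with $\mathrm{cVal}(h,\sigma)=\mathrm{cVal}(h)$. That wording is too weak, since the two-player game without admissible strategies in [4, Sec. 3] satisfies it: the player can continue for as long as the opponent keeps increasing the payoff.

A *branch* of an outcome $\rho$ at position $l$ is a history $\rho_{\le l}\,u$ with $\rho_l\notin V_i$ and $u\ne\rho_{l+1}$.

**Theorem 4.** *Under (C), player $i$ has an admissible strategy. Moreover, an outcome $\rho$ is compatible with an admissible strategy of $i$ if and only if every prefix $h=\rho_{\le k}$ satisfies one of the following conditions.*

- *(O1) The supremum of $\mathsf{payoff}(\rho)$ and of the values $\mathrm{cVal}(g)$, for branches $g$ at positions $l\ge k$, is not enforceable at $h$.*
- *(O2) $h$ is closed, $\mathsf{payoff}(\rho)\ge\mathrm{aVal}(h)$, and $\mathrm{aVal}(h)$ is enforceable at $\rho_{\le l}$ for all $l\ge k$.*

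The first step adapts the strongly cooperative-optimal strategies of [4].

**Lemma 5.** *Under (C), for each history $g$ there is a strategy $\sigma^*_g$ with the following properties at every history $h$ that it allows from $g$ on. It satisfies $\mathrm{cVal}(h,\sigma^*_g)=\mathrm{cVal}(h)$, and it enforces this value whenever the value is enforceable. In particular, $\star(h,\sigma^*_g)$ holds.*

*Proof.* If $\mathrm{cVal}(g)$ is enforceable, play forever a strategy that enforces it. Otherwise, follow an outcome $\pi$ that attains it. Restart the construction as soon as another player leaves $\pi$, or the current cooperative value becomes enforceable.

From $g$ on, the cooperative value along $\pi$ equals $\mathsf{payoff}(\pi)$. The strategy attains it either on $\pi$ itself or after a restart on $\pi$. Finally, (i) holds where this value is not enforceable, and (ii) holds where it is. ∎

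**Lemma 6.** *Assume (C). Let $\Gamma$ be a set of pairwise incomparable histories, and let $\sigma'$ follow $\sigma$ but switch to $\sigma^*_g$ at each $g\in\Gamma$. If $h$ has no prefix in $\Gamma$, then $\star(h,\sigma)$ implies $\star(h,\sigma')$.*

*Proof.* We have $\mathrm{cVal}(h,\sigma')\ge\mathrm{cVal}(h,\sigma)$, so (i) is preserved. Suppose that $\sigma$ satisfies (ii) and $\sigma'$ does not satisfy (i), and put $a=\mathrm{aVal}(h)$. At each $g\in\Gamma$ that $\sigma$ allows from $h$, the strategy $\sigma$ enforces $a$, and $\mathrm{cVal}(g)\le\mathrm{cVal}(h,\sigma')\le a$. So $\sigma^*_g$ enforces $a$, and $\sigma'$ satisfies (ii). ∎

*Proof of Thm. 4.* Existence follows from Lem. 5 and Thm. 1.

Let $\rho$ be compatible with an admissible $\sigma$. The supremum in (O1) is at least $\mathrm{cVal}(h,\sigma)$, so (i) implies (O1). Clearly (ii) implies (O2).

Conversely, let $\sigma'$ follow $\rho$ and switch to $\sigma_g^*$ at each branch $g$. It satisfies $\star$ off $\rho$. At a prefix $h$ of $\rho$, the supremum in (O1) equals $\mathrm{cVal}(h,\sigma')$, so (O1) gives (i). Under (O2), $\mathrm{aVal}(h)$ is enforceable at all branches from $h$ on. So some strategy that follows $\rho$ satisfies (ii) at $h$, and Lem. 6 gives $\star(h,\sigma')$. ∎

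## 5 Application to Mean-Payoff Synthesis and Future Work

For an edge weight $f$, let $\mathrm{avg}(f)$ be its average over the path played so far. On an infinite path, $\underline f$ and $\overline f$ denote the lim inf and the lim sup of these averages.

Each player $j$ now has a rational weight $w_j$, written in binary. We write $\mathrm{MP}(f)$ for $\underline f$ throughout, or for $\overline f$ throughout. The payoff of player $j$ is $\mathrm{MP}(w_j)$.

**Theorem 7.** *Given a game in which all payoffs are lim inf mean-payoffs, or all are lim sup mean-payoffs, a player $i$ and $q\in\mathbb Q$, one can decide in exponential time whether $i$ has an admissible strategy that pays at least $q$ against every profile of admissible strategies of the other players.*

Some restriction on the specification is necessary. The logic of [4] allows Boolean combinations of conditions on all payoffs, and for these the problem is undecidable by [12]. Indeed, give weight 0 to the two players who move, so that all their strategies are admissible, and assign each dimension to a player without vertices.

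For the $\omega$-regular measures, [4] imposes admissibility of the synthesized strategy by a condition on each of its outcomes. We cannot use that reduction, for the following reason.

**Example 8.** Player 1 either takes payoff 1 or lets Player 2 choose between vertices $u$ and $u'$. At each of these, Player 1 either takes 0 or gambles, letting Player 2 choose between $-1$ and 2. The strategy that declines 1 and takes 0 at both vertices is dominated. Yet each of its outcomes is compatible with an admissible strategy, namely the one that gambles at the other vertex.

Zero-sum mean-payoff games have positional optimal strategies and can be solved in pseudo-polynomial time [10, 15]. So worst-case optimal strategies exist, and (C) holds. The values $\mathrm{aVal}_j$ and $\mathrm{cVal}_j$ depend only on the last vertex $v$, and are means of simple cycles. We denote them by $a_j(v)$ and $c_j(v)$.

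A vertex $v$ is closed for $j$ exactly when no cycle of $w_j$-mean above $a_j(v)$ is reachable from $v$ within the subgraph $\{u: a_j(u)\ge a_j(v)\}$ [4, Sec. 6 and appendix].

**Outcomes of the other players.** Call an outcome *rational* if, for each $j\ne i$, it is compatible with an admissible strategy of $j$. The outcomes of $\sigma$ against admissible profiles are exactly its rational outcomes.

A *demand* is a *weak* condition "$\ge a$" or a *strict* condition "$>a$", where the *bound* $a$ is a value of $a_j$. The *own demand* of $v$ has bound $a_j(v)$, and is weak exactly when $v$ is closed for $j$.

Player $j$ starts with the own demand of the initial vertex. A demand with bound $a$ is updated along an edge $(v,v')$ as follows.

- If $v\notin V_j$ has a successor $u\ne v'$ with $c_j(u)>a$, then $j$ is *released*, and takes the own demand of $v'$.
- Otherwise, the demand is made strict if $a_j(v')<a$. It is then replaced by the own demand of $v'$ if that is stronger.

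After the last release, if there is one, the demand can only get stronger. So with finitely many releases there is a *final* demand.

**Lemma 9.** *An outcome is compatible with an admissible strategy of $j$ if and only if $j$ is released infinitely often or his payoff meets his final demand.*

*Proof.* Call position $k$ *pending* until the outcome passes a branch, at a position $l\ge k$, with cooperative value above $a=a_j(\rho_k)$. Let a pending position request "$\ge a$" if $\rho_k$ is closed and no vertex of smaller value has been seen since. Otherwise let it request "$>a$".

By Thm. 4, the outcome is compatible with an admissible strategy exactly when the payoff meets the eventual request of every position that is pending forever.

By induction, the current demand is the strongest request of a pending position. Indeed, a branch that ends this request ends all current requests. So with infinitely many releases, no position is pending forever. Otherwise, the final demand is the strongest eventual request of such a position. ∎

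**Admissibility of player $i$.** It suffices to check $\star$ where the antagonistic value reaches the threshold.

**Lemma 10.** *Suppose that all rational outcomes of $\sigma$ pay at least $q$, and that $\star(h,\sigma)$ holds at every compatible $h$ with $\mathrm{aVal}_i(h)\ge q$. Then some admissible strategy pays at least $q$ on all its rational outcomes.*

*Proof.* Let $\Gamma$ consist of the minimal histories that are not prefixes of rational outcomes, and form $\sigma'$ as in Lem. 6. It has the same rational outcomes as $\sigma$.

By Lems. 5 and 6, it remains to check $\star(h,\sigma')$ when $h$ has no prefix in $\Gamma$ and $\mathrm{aVal}_i(h)<q$. Some admissible profile of the other players is compatible with such an $h$. Against it, $\sigma'$ earns at least $q>\mathrm{aVal}_i(h)$. ∎

**A zero-sum game.** Eve plays for $i$, and Adam for the others. To exhibit the good outcomes required by $\star$, Eve points to moves, and Adam may disobey. This is the usual way to check an existential path requirement in a game; compare the negotiation games of [7].

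A state of Eve consists of a vertex $v$, a demand for each $j\ne i$, and an *obligation* $o$. The obligation is $-\infty$ or a value of $a_i$ that is at least $q$. It means that Eve owes an outcome of payoff above $o$. Initially $o=-\infty$, and we keep only reachable states.

The state is *final* if $v$ is closed for $i$, $a_i(v)\ge q$ and $a_i(v)>o$. A final state leads to a sink, which belongs to Adam and has a loop.

At any other state, put $o'=\max(o,a_i(v))$ if $a_i(v)\ge q$, and $o'=o$ otherwise. Eve *points* to a successor $u$ of $v$. Adam then makes a *move* to a successor $v'$, which must be $u$ if $v\in V_i$. The demands are updated. The new obligation is $o'$ if $v'=u$, and $-\infty$ otherwise.

Let $R$ consist of the sink loop and the moves after which the obligation is $-\infty$. We will rely on the following property.

**(P)** All edges of $R$ belong to Adam, and each of his states has at most one edge outside $R$.

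An expression such as $w_j-a$ denotes the weight that takes this value on moves and is 0 on all other edges. The pointing edges halve the averages, which does not affect their signs.

Put $p=w_i-q$. Let $t=w_i-o'$ on moves outside $R$, and $t=0$ elsewhere. Then $t\le p$ outside $R$.

A *test* is a pair $\kappa=(j,d)$ of a player $j\neq i$ and a demand. Let $K_\kappa$ contain all of Adam's edges, except the moves that do not release $j$ and have demand $d$ before and after. A play *passes* $\kappa$ if it meets $K_\kappa$ infinitely often or the payoff of $j$ meets $d$. It is *rational* if it passes all tests. By Lem. 9, this agrees with the earlier notion on plays that avoid the sink.

Define the prefix-independent sets of plays
$$\Theta=\{R\text{ is met infinitely often, or }\mathrm{MP}(t)>0\},\qquad \Psi=\{\mathrm{MP}(p)\ge0,\text{ or the play is not rational}\}.$$

**Lemma 11.** *The instance of Thm. 7 is positive if and only if Eve wins $\Theta\cap\Psi$ from the initial state.*

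*Proof.* ⇒ Let $\sigma$ be a solution. Eve keeps the current history $h$ compatible with $\sigma$, and maintains $\mathrm{cVal}(h,\sigma)>o$.

At a non-final state with $o'>o$, the vertex is not closed, so Thm. 1 gives $\mathrm{cVal}(h,\sigma)>a_i(v)=o'$. Hence she can always point along an outcome of $\sigma$ that extends $h$ and pays more than $o'$. She changes this outcome only when Adam disobeys or the obligation increases.

Plays that reach the sink are winning. Any other play is an outcome of $\sigma$, and so lies in $\Psi$. If it meets $R$ finitely often, it eventually follows one chosen outcome under a constant obligation, so $\mathrm{MP}(t)>0$.

⇐ Let $\sigma$ simulate Eve's winning strategy, and play worst-case optimally once a final state is reached. Its rational outcomes pay at least $q$. We check the other hypothesis of Lem. 10.

Condition (ii) holds at the history $g$ of a final state. It also holds at later compatible histories. Otherwise a strategy that enforces $\mathrm{aVal}(g)$ there and can earn more could be spliced into $\sigma$, and $g$ would not be closed.

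Now let $h$ be a history with $\mathrm{aVal}(h)\ge q$ at which no final state has been reached. Let Adam obey from $h$ on. The obligation then stays at least $\mathrm{aVal}(h)$. Either the play reaches a final state, whose value exceeds the obligation, or it avoids $R$ from then on and has $\mathrm{MP}(t)>0$. In both cases $\mathrm{cVal}(h,\sigma)>\mathrm{aVal}(h)$. ∎

Scale the weights and $q$ so that they and all values $a_j(v)$ are integers. The largest weight and the number of states are at most exponential in the input. Thm. 7 therefore follows from the next lemma, proved in the appendices.

**Lemma 12.** *The winner of $\Theta\cap\Psi$ can be computed in time polynomial in the size of the input, the number of states, and the largest absolute value of the scaled weights and threshold.*

**Future work.** We have not determined the exact complexity of the problem in Thm. 7. We have also not treated strict thresholds, or games that mix lim inf and lim sup players. Another question is to describe the outcomes of admissible strategies when (C) fails.

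## A Proof of Lem. 12

We combine the recursive removal of attractors [14] with strategies that play in longer and longer phases [8, 13].

### A.1 Tools

Let $n$ be the number of states. The weight of a cycle is the sum of the weights of its edges. Every finite path decomposes into simple cycles and fewer than $n$ further edges.

A *subgame* is a set of states each of which has a successor in the set. Subgames inherit (P). A *dominion* of a player in a subgame is a nonempty set in which that player can keep the play while achieving a given goal, from each of its states.

To *solve* a subgame for one goal of Eve and one of Adam is to split it into two parts, each of them empty or a dominion of the respective player. The two goals need not be complementary.

To solve a subgame, it suffices to find a dominion of either player in each of its nonempty subgames. One removes the dominion with its attractor and repeats, at most $n$ times. The resulting strategies change dominion at most $n$ times, and spend boundedly many steps in attractors. So prefix-independent goals are preserved, and so are the bounds on finite plays used below, up to constants.

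**Lemma 13.** *Let $H$ be a subgame and $\mathcal C$ a set of simple cycles. One of the following holds.*

- *Adam has a dominion in which he avoids $R$ and no cycle of $\mathcal C$ is formed.*
- *From every state, Eve can* head for $\mathcal C$*: unless an edge of $R$ is taken first, she reaches a cycle of $\mathcal C$ within $n$ steps, and repeats it until an edge of $R$ is taken.*

*Proof.* Delete $R$ from $H$. Consider the states that reach neither a dead end nor a cycle of $\mathcal C$. If there are any, they form the dominion. Otherwise Eve follows a shortest path to a dead end or to such a cycle. By (P), Adam can deviate only through $R$, and at a dead end he must use $R$. ∎

For the sets $\mathcal C$ used below, the alternative is decided by standard cycle-mean algorithms.

**Lemma 14.** *Let $\Theta'$ be a prefix-independent set that contains all plays meeting $R$ infinitely often, and whose other plays lie in $\Psi$. Let $T=\{\overline f\ge0\}$ for some weight $f$, and assume that $T\subseteq\Psi$ within a subgame $H$. If Eve wins each of $\Theta'$ and $T\cup(\Theta'\cap\Psi)$ everywhere in $H$, then she wins $\Theta'\cap\Psi$ everywhere in $H$.*

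*Proof.* In round $r$, she plays her second strategy until $\mathrm{avg}(f)\ge-1/r$. She then plays the first until an edge of $R$ is taken.

If all rounds end, the play is in $T$ and meets $R$ infinitely often. If the first phase of a round never ends, the play is outside $T$, and hence in $\Theta'\cap\Psi$. If the second phase never ends, the play is in $\Theta'$ and meets $R$ finitely often, so it is in $\Psi$. ∎

The main tool concerns two mean-payoff dimensions. It is proved in App. B.

**Lemma 15.** *Let $H$ be a subgame, and let $x,y,f$ be integer weights on the arena with $f\le y$ outside $R$. Let $\Theta_f$ be the set of plays that meet $R$ infinitely often or have $\underline f>0$. In time polynomial in $n$ and the largest absolute weight, one can either*

1. *find a dominion of Eve for $\{\underline x\le0\}\cup(\Theta_f\cap\{\underline y\ge0\})$, or*
2. *establish that for every $\delta>0$ there are $\delta'>0$ and $N$ with the following property. After any path of length at least $N$ that ends in $H$ and has $\mathrm{avg}(x)\ge\delta$, Adam can play in $H$ so as to reach $\mathrm{avg}(y)\le-\delta'$ or violate $\Theta_f$. At every moment up to then, $\mathrm{avg}(x)\ge\delta'$, and the continuation decomposes into at most $N$ edges and simple cycles that have $x>0$ or $y<0$.*

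**Slack.** Let $\kappa=(j,\ge a)$ be a weak test. By the update rule, each move outside $K_\kappa$ joins two vertices that are closed for $j$ and have value $a$. No cycle on these vertices has $w_j$-mean above $a$. So we can define $\phi(v)$ as the largest $(w_j-a)$-weight of a finite path from $v$ through such vertices.

The *slack* $s_\kappa$ is $a-w_j(v,v')+\phi(v)-\phi(v')\ge0$ on moves outside $K_\kappa$, and 0 elsewhere. On a play that meets $K_\kappa$ finitely often, the partial sums of $s_\kappa$ and $a-w_j$ differ by a bounded amount. Such a play passes $\kappa$ exactly when $\overline{s_\kappa}=0$ in the lim inf case, and exactly when $\underline{s_\kappa}=0$ in the lim sup case.

### A.2 The lim inf case

We first show that, apart from a single frequency condition, only one test matters on any play.

Call $j\ne i$ *stuck* at a state with vertex $v$ if $c_j(v)$ is at most the bound of his demand $d_j$. Define a weight $b\ge0$ on moves as the sum of the following terms:

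- $s_{(j,d_j)}$ for each stuck $j$ with a weak demand;
- 1 for each stuck $j$ with a strict demand;
- 1 if the strongly connected component of $v$ in $\mathcal G$ is a single cycle, and staying on it forever from the current demands is not rational.

On all other edges, $b=0$.

For $\kappa=(j,d)$, let $K'_\kappa$ consist of $K_\kappa$ and the moves at which $j$ is stuck. If $d$ is "$>a$", put $x_\kappa=w_j-a$ and $b_\kappa=b$. If $d$ is weak, put $x_\kappa=1$ and $b_\kappa=b+s_\kappa$. Add a dummy test $\kappa_0$, with $K'_{\kappa_0}=\emptyset$, $x_{\kappa_0}=1$ and $b_{\kappa_0}=b$. A play *satisfies* $\kappa$ if $\overline{b_\kappa}=0$ and $\underline{x_\kappa}>0$.

**Lemma 16.**

- *(a) A rational play satisfies every $\kappa$ for which it meets $K'_\kappa$ finitely often.*
- *(b) A play with $\overline b=0$ is rational if it meets $K'_\kappa$ infinitely often for all $\kappa\neq\kappa_0$. It is also rational if it satisfies some $\kappa\ne\kappa_0$ for which it meets $K'_\kappa$ finitely often.*

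*Proof.* Both claims are clear for plays that reach the sink, so we consider the others.

Since $c_j$ never increases, a stuck player stays stuck and is never released again. If his final demand is strict, it fails. If it is weak, it is met exactly when the average slack tends to 0. Hence $\overline b=0$ says precisely two things: all players who get stuck meet their final demands, and the play is rational if it ends in a single-cycle component. This gives (a).

For (b), let a play with $\overline b=0$ fail the test $\kappa=(j,d)$. Then $j$ never gets stuck, so the play meets $K'_\kappa$ finitely often. It does not satisfy $\kappa$, and the component $C$ of $\mathcal G$ in which it ends is not a single cycle.

It remains to show that the play meets $K'_{\kappa'}$ infinitely often for every other test $\kappa'=(j',d')$. Suppose not. Then $j'\ne j$, and the values $c_j,c_{j'}$, which are constant on $C$, exceed the bounds of $d,d'$. A late visit to a vertex with two successors in $C$ would release whichever of $j,j'$ does not own it. So each vertex visited infinitely often has just one successor in $C$. Then $C$ is a single cycle, a contradiction. ∎

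Fix an integer $\Lambda$ larger than $n$ times every absolute value of $p$ and of the weights $x_\kappa$. Put $B=\{\overline b\ge1/\Lambda\}$ and $\Theta'=\Theta\cup B$. By Lem. 16(a) for $\kappa_0$, we have $B\subseteq\Psi$.

Let $A_\kappa$ be the following goal for a strategy of Adam.

- The $b$-weight of the first $k$ steps is $O(\sqrt k)$, uniformly over plays.
- For some $\delta>0$, each play either violates $\Theta$, or satisfies $\kappa$ and has $\underline p\le-\delta$.

In each of the following steps we find a dominion in an arbitrary nonempty subgame of the stated kind, which suffices to solve such subgames.

**Step 1.** Consider subgames without edges of $K'_\kappa$. Put
$$x=x_\kappa-\Lambda b_\kappa,\qquad y=p+\Lambda b_\kappa,\qquad D=\{\underline x\le0\}.$$
We solve these subgames for $D\cup(\Theta\cap\Psi)$ against $A_\kappa$.

By Lem. 16(a), both $D$ and $\{\underline y\ge0\}$ are contained in $\Psi$ there. So Eve has a dominion if she wins the mean-payoff game $D$ somewhere, or if Lem. 15 with $f=t$ gives case 1.

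Otherwise Adam has a positional strategy all of whose cycles have $x>0$. In round $r$ he plays it for at least $N+r$ steps, and until $\mathrm{avg}(x)\ge1/(2n)$. He then uses case 2 of Lem. 15 with $\delta=1/(2n)$. Every resulting play has $\underline x>0$, and either violates $\Theta$ or has $\underline y\le-\delta'$.

The first $k$ steps meet $O(\sqrt k)$ rounds. So they decompose into $O(\sqrt k)$ edges and simple cycles with $x>0$ or $y<0$. By the choice of $\Lambda$, these cycles have $b_\kappa=0$. Thus Adam achieves $A_\kappa$ everywhere.

**Step 2.** We solve the same subgames for $\Theta'\cap\Psi$ against $A_\kappa$. Let $\mathcal C$ consist of the simple cycles with $t>0$ or $b>0$.

Adam has a dominion if Step 1 gives him one. He also has one if Lem. 13 does, since he then violates $\Theta$ with bounded $b$-weight. Otherwise Eve wins $D\cup(\Theta\cap\Psi)$ everywhere, and she wins $\Theta'$ everywhere by repeatedly heading for $\mathcal C$. Lem. 14 with $T=D$ applies.

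**Step 3.** We solve arbitrary subgames $H$ for $\Theta'\cap\Psi$ against the complement of $\Theta\cap\Psi$.

Let $H_\kappa$ be $H$ minus Adam's attractor to the states where he has an edge of $K'_\kappa$ in $H$. Solve each $H_\kappa$ by Step 2. Adam cannot leave $H_\kappa$, so a dominion of Eve in $H_\kappa$ is one in $H$.

If there is none, Adam achieves $A_\kappa$ everywhere in $H_\kappa$, for each $\kappa$. In round $r$, he plays his strategy for $\kappa_0$ for at least $r$ steps, and until $\mathrm{avg}(p)\le-\delta/2$. Then, for each other $\kappa$ in turn, he plays his strategy for $\kappa$ as long as the play is in $H_\kappa$. Once it is outside, he forces an edge of $K'_\kappa$. There are three cases.

- A phase for $\kappa_0$ never ends. Then the play violates $\Theta$.
- A phase for $\kappa\neq\kappa_0$ never ends. Then the play violates $\Theta$, or it has $\underline p<0$ and is rational by Lem. 16(b).
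- All phases end. The first $k$ steps meet $O(\sqrt k)$ phases, so their $b$-weight is $O(k^{3/4})$ by the Cauchy–Schwarz inequality. The play is rational by Lem. 16(b), and $\underline p<0$.

So Adam wins everywhere in $H$.

**Step 4.** We solve arbitrary subgames for $\Theta\cap\Psi$ against its complement. Adam has a dominion if Step 3 gives him one, or if Lem. 13 does for the cycles with $t>0$. Otherwise Eve wins each of $\Theta$ and $\Theta'\cap\Psi=B\cup(\Theta\cap\Psi)$ everywhere. Lem. 14 applies to $\Theta$ and $T=B$.

### A.3 The lim sup case

Put $x=-p$ and $D=\{\underline x\le0\}=\{\overline p\ge0\}\subseteq\Psi$. A play of $\Theta$ that meets $R$ finitely often lies in $D$.

By the argument of Step 4 with $T=D$, it suffices to solve subgames $H$ for $D\cup(\Theta\cap\Psi)$ against the complement of $\Theta\cap\Psi$. We look for a dominion in $H$. We may assume that Adam has a positional strategy all of whose cycles have $x>0$, since otherwise Eve has a dominion for $D$. Define $H_\kappa$ as in Step 3, using $K_\kappa$.

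**Strict tests.** For $\kappa=(j,>a)$, apply Lem. 15 to $H_\kappa$ with $y=a-w_j$ and $f=\min(y,-1)$. Here $\Theta_f$ just says that $R$ is met infinitely often. A play in $H_\kappa$ with $\underline y\ge0$ fails $\kappa$. So case 1 gives Eve a dominion.

**Weak tests.** We solve $H_\kappa$ for Eve's goal against the following goal of Adam.

- At each moment, the play decomposes into boundedly many edges and simple cycles with $x>0$.
- The play meets $R$ finitely often or has finite total slack $s_\kappa$.

Put $g=\Lambda s_\kappa-x$, with $\Lambda>n\max|x|$. A simple cycle with $g<0$ has $s_\kappa=0$ and $x>0$. So, in a nonempty subgame of $H_\kappa$, Adam has a dominion if he can somewhere force a negative mean of $g$. He also has one if Lem. 13 gives one for the cycles with $x\le0$.

Otherwise Eve plays in rounds. In round $r$, she plays for $r$ steps a positional strategy whose cycles have $g\ge0$. She then heads for the cycles with $x\le0$, which also have $g\ge0$.

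If a round never ends, the play is in $D$. Otherwise $R$ is met infinitely often, and $\underline g\ge0$ because the loss in each round is bounded. Outside $D$, we then have $\Lambda\,\underline{s_\kappa}\ge\underline g+\underline x>0$, so $\kappa$ fails. Thus Eve wins everywhere in that subgame.

**Combining the tests.** Suppose that no test gives Eve a dominion. In round $r$, Adam treats the tests in turn. Before each, he plays his positional strategy for at least $N+r$ steps, and until $\mathrm{avg}(x)\ge1/(2n)$. If there are no tests, he plays it forever.

For a strict test, he then plays its strategy until $\mathrm{avg}(y)\le-\delta'$. For a weak test, he plays its strategy until $\mathrm{avg}(s_\kappa)\le1/r$. As soon as the play is outside $H_\kappa$, he ends the phase by forcing an edge of $K_\kappa$ instead.

Every resulting play has $\underline x>0$. If a phase never ends, $R$ is met finitely often, so $\Theta$ fails. Otherwise every test is passed, so $\Psi$ fails.

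**Running time.** In both cases the procedures are nested to constant depth. Each makes polynomially many calls, with polynomially bounded weights. This proves Lem. 12. ∎

## B Proof of Lem. 15

Eve will maintain an inequality $y\ge\lambda x$ on the accumulated weights, up to a sublinear error. Such half-planes are a standard tool in multidimensional games [9]. Here the slope $\lambda$ may have to change infinitely often. While the accumulated $x$ is positive, Eve can lower it freely. To raise it, she must repeat a suitable cycle.

**Levels.** Let $M\ge1$ bound the absolute weights. Let $0=\lambda_0<\dots<\lambda_m$ list 0 and all fractions with numerator and denominator in $\{1,\dots,nM\}$, and put $\lambda_{m+1}=\infty$. Define
$$z_\ell=y-\lambda_\ell x\quad(0\le\ell\le m),\qquad z_{m+1}=-x.$$

On a simple cycle, $y-\lambda x$ has the same sign for all $\lambda\in(\lambda_\ell,\lambda_{\ell+1})$. Call the cycle *$\ell$-falling* if this sign is negative, and *$\ell$-rising* otherwise. By taking limits, rising cycles have $z_\ell\ge0$ and $z_{\ell+1}\ge0$. Falling cycles have $x>0$ or $y<0$.

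**The algorithm.** We maintain sets $\emptyset=W_{-1}\subseteq W_0\subseteq\dots\subseteq W_m$. Initially $W_\ell=H$ for all $\ell\ge0$. We apply two rules until neither removes a state.

*Rule 1.* Consider the following game on $W_\ell\setminus W_{\ell-1}$. Eve wins on entering $W_{\ell-1}$ and loses on leaving $W_\ell$. If neither happens, she wins exactly when $\underline{z_\ell}\ge0$. This is a mean-payoff game once the exits are made absorbing. If Adam wins from $s$, remove $s$ from $W_\ell$.

*Rule 2* is used only when Rule 1 removes nothing. Then Adam cannot leave any $W_\ell$, and Eve can stay in it. Let $G_\ell$ be the graph on $W_\ell$ formed by the edges outside $R$. Its dead ends are states where Adam must use $R$.

A *circulation* is a probability distribution on edges with equal inflow and outflow at each state. For a strongly connected component $C$ of $G_\ell$ that has a cycle with $f>0$, put
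$$\beta(C,\ell)=\max\{z_\ell(\mu):\ \mu\text{ a circulation on }C,\ f(\mu)\ge0\}.$$
Call such a component a *witness* if $\beta(C,\ell)\ge0$.

Form a graph on the pairs $(s,\ell)$ with $s\in W_\ell$, where $W_{m+1}=W_m$. For $\ell\le m$ it has:

- an edge $(s,\ell)\to(s',\ell)$ for each edge $(s,s')$ of $G_\ell$;
- an edge $(s,\ell)\to(s,\ell+1)$ if the component of $s$ in $G_\ell$ contains an $\ell$-rising cycle.

A pair $(s,\ell)$ is a *target* if $\ell=m+1$, or $s$ is a dead end of $G_\ell$, or $s$ lies in a witness of $G_k$ for some $k\le\ell$. If $(s,\ell)$ reaches no target, Rule 2 removes $s$ from $W_0,\dots,W_\ell$.

There are at most $n(m+1)$ removals. Each needs only mean-payoff games, cycle detection and linear programming, which gives the time bound. We show that case 1 holds if $W_m\ne\emptyset$ at the end, and that case 2 holds otherwise.

### B.1 Eve's strategy when $W_m\neq\emptyset$

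Eve keeps a current level, and plays in rounds $r=1,2,\dots$ of two phases.

The first phase lasts $N_r$ steps. Her level is the least $\ell$ such that $W_\ell$ contains the current state. She plays her positional winning strategy from Rule 1 for that level. The level never increases in this phase.

In the second phase she follows a shortest path from her current pair to a target.

- For an edge $(s,\ell)\to(s,\ell+1)$, she goes to a rising cycle of the component and repeats it until $\mathrm{avg}(z_{\ell+1})\ge-1/r$. She then raises her level and returns to $s$. If the new level is $m+1$, the round ends at once.
- At a witness of $G_k$, she lowers her level to $k$. She then repeats a closed walk with $f>0$ and $z_k$-mean at least $-1/r$.

Such a walk exists. Mix an optimal circulation with a small amount of a cycle with $f>0$, and approximate the result by a closed walk through the current state.

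By (P), Adam can deviate in the second phase only through $R$, and at a dead end he must use $R$. An edge of $R$ in this phase ends the round. The play is then still in $W_\ell$, for the current level $\ell$. In particular it never leaves $W_m$.

If a round never ends, the play repeats a witness walk. Then $\underline f>0$, and $\underline y>0$ because $f\le y$ outside $R$. So suppose that all rounds end and that $\underline x>0$. Level $m+1$ is then reached finitely often, so $R$ is met infinitely often. It remains to show that $\underline y\ge0$.

Let $\Phi_k$ be the total $z_\ell$-weight of the first $k$ edges, where $\ell$ is the level at time $k$. From some time on, the total $x$-weight is positive and level $m+1$ does not occur. From then on the following hold.

- The total $y$-weight is at least $\Phi_k$, and lowering the level does not decrease $\Phi$.
- If the level is raised at time $k$ in round $r$, then $\Phi_k\ge-k/r$.
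- Any $l$ consecutive steps of round $r$ without a raise decrease $\Phi$ by at most $e_r+l/r$, for a constant $e_r$ independent of $N_1,N_2,\dots$.

The last point holds because, at level $\ell$, the cycles of the first phase and the rising cycles all have $z_\ell\ge0$. Apart from the witness walk, the other steps of a round are boundedly many.

Choose $N_r\ge r(1+e_1+\dots+e_{r+1})$. The total of these decreases up to time $k$ is then $o(k)$. Counting from the last raise, if there is one, we obtain $\Phi_k\ge-o(k)$. Hence $\underline y\ge0$, and $W_m$ is a dominion as in case 1.

### B.2 Adam's strategy when $W_m=\emptyset$

For $-1\le\ell\le m$, call a path *$(\ell,\delta)$-favourable* if
$$\mathrm{avg}(x)\ge\delta\quad\text{and}\quad\mathrm{avg}(z_{\ell+1})\le-\delta.$$
Such a path is also $(k,\delta)$-favourable for all $k\ge\ell$. For $\ell=m$, the condition is just $\mathrm{avg}(x)\ge\delta$.

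**Claim.** *For all $\ell\ge0$, $\delta>0$ and $e$, there are $\delta_1>0$ and $N$ with the following property. Extend an $(\ell,\delta)$-favourable path of length at least $N$ by a path that, at each moment, decomposes into at most $e$ edges and $\ell$-falling cycles. Then the path stays $(\ell,\delta_1)$-favourable up to and including the first moment at which $\mathrm{avg}(y)\le-\delta_1$.*

*Proof.* Choose $\lambda\in(\lambda_\ell,\lambda_{\ell+1})$ so that all $(\ell,\delta)$-favourable paths have $\mathrm{avg}(y-\lambda x)\le-\delta/2$. Take it close to $\lambda_{\ell+1}$ if $\ell<m$, and large if $\ell=m$.

Falling cycles have negative mean for $y-\lambda x$. So there is $\varepsilon>0$ such that, for large $N$, we have $\mathrm{avg}(y-\lambda x)\le-\varepsilon$ throughout the extension. Whenever $\mathrm{avg}(y)\ge-\varepsilon/2$, this gives $\mathrm{avg}(x)\ge\varepsilon/(2\lambda)$. If $\ell<m$, it then also gives $\mathrm{avg}(z_{\ell+1})\le-\varepsilon$.

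For large $N$, one step changes $\mathrm{avg}(y)$ by at most $\varepsilon/4$. Take $\delta_1=\min(\delta,\varepsilon/4,\varepsilon/(2\lambda))$. ∎

We prove the following by induction on the removals:

*If $s\in H\setminus W_\ell$, then the conclusion of case 2 holds for the $(\ell,\delta)$-favourable paths that end in $s$.*

This is trivial for $\ell=-1$. For $\ell=m$ and $W_m=\emptyset$, it is case 2.

Suppose that $s$ is removed at level $\ell$, and let the sets $W_k$ be those just before the removal. It suffices to treat level $\ell$, since favourability at a lower level implies favourability at $\ell$. Start from a sufficiently long $(\ell,\delta)$-favourable path ending in $s$.

We fix a small $\eta>0$, depending only on $\delta$ and the game. Say that Adam *succeeds* when, for some $k\ge-1$, the path is $(k,\eta)$-favourable and ends outside $W_k$. At his first success he switches to the strategy given by induction.

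We show that he succeeds or violates $\Theta_f$. Meanwhile he keeps $\mathrm{avg}(x)\ge\eta$, and the path uses only falling cycles and boundedly many other edges. As there are finitely many removals, this yields uniform constants $\delta'$ and $N$.

*Removal by Rule 1.* Adam plays his positional winning strategy. It avoids $W_{\ell-1}$, and its cycles have $z_\ell<0$, so they are $\ell$-falling. By the Claim, for $\eta\le\delta_1$ the path is $(\ell,\eta)$-favourable until he succeeds. Leaving $W_\ell$ is therefore a success. If the play never leaves $W_\ell$, then for small $\eta$ it eventually has $\mathrm{avg}(z_\ell)\le-\eta$. This is a success with $k=\ell-1$.

*Removal by Rule 2.* Adam takes only edges outside $R$, and keeps a level $\alpha$, initially $\ell$. He increases $\alpha$ as long as the component of the current state in $G_\alpha$ contains an $\alpha$-rising cycle.

While the current state $s'$ is in $W_\alpha$, the pair $(s',\alpha)$ is reachable from $(s,\ell)$, so it is not a target. Thus $\alpha\le m$, and Adam always has an edge outside $R$.

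The cycles formed at a fixed $\alpha$ are $\alpha$-falling. Applying the Claim at most $m+1$ times, we see that for small $\eta$ the path is $(\alpha,\eta)$-favourable until he succeeds. In particular, leaving $W_\alpha$ is a success. We also take $\eta<|\beta(C,k)|$ for every negative value $\beta(C,k)$.

Suppose that Adam never succeeds. The continuation then avoids $R$, so the play violates $\Theta_f$ unless $\underline f>0$. Assume that $\underline f>0$, and let $k$ be least such that the play eventually stays in $W_k$. Then $k$ is at most the final value of $\alpha$, and the play eventually stays in one component $C$ of $G_k$.

The play is outside $W_{k-1}$ infinitely often. At these moments $\mathrm{avg}(z_k)>-\eta$, since Adam does not succeed. A limit point of the edge frequencies at these moments is a circulation $\mu$ on $C$ with $f(\mu)>0$ and $z_k(\mu)\ge-\eta$.

So $C$ has a cycle with $f>0$, and $\beta(C,k)\ge-\eta$. By the choice of $\eta$, the component $C$ is a witness. Then $(s,\ell)$ reaches a target, a contradiction. This completes the induction, and the proof of Lem. 15. ∎
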